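# Asymptotics of posteriors for Galton–Watson processes with unknown offspring distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of the joint posterior of the initial population and the offspring distribution of a supercritical Galton–Watson process, observed through its generation sizes. The prior is arbitrary, up to a tail condition on the offspring which is slightly stronger than finite variance and cannot be weakened. For smooth priors, parametric or not, we prove a Bernstein–von Mises theorem in total variation.

## 1. Introduction

We study the Bayesian estimation of a Galton–Watson process $(X_k)_{k\ge0}$ when neither the initial population $X_0=y\ge1$ nor the offspring distribution $p=(p_j)_{j\ge0}$ is known. Given $X_k=N$, the size $X_{k+1}$ has distribution $p^{*N}$. The parameter $\omega=(y,p)$ receives a prior, the sizes $X_1,X_2,\ldots$ are revealed in turn, and one asks what the posterior becomes in the long run.

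Piau (2008) answered this question for the binary distributions $(1-u)\delta_1+u\delta_2$, a model of polymerase chain reactions whose Bayesian treatment comes from Lalam and Jacob (2007). Under Jeffreys' priors, he showed that the posterior of $u$ concentrates at the true value, while that of $X_0$ has an explicit and generally nondegenerate limit. Posterior normality in one-parameter families is studied by Scott (1987), and analytic approximations of posteriors by Mendoza and Gutiérrez-Peña (2000). Later work on the initial population concerns density dependence (Chigansky, Jagers and Klebaner (2018)), random environments (Jiang and Vidyashankar (2025)) and the numerical computation of the martingale limit (Cortinovis, Hautphenne and Massei (2026)).

For general offspring distributions, the closest earlier work is frequentist. The mean and the variance can be estimated, see Heyde (1974) and Dion (1975). Lockhart (1982) showed, under a moment assumption beyond finite variance, that only the mean, the variance and the lattice can be estimated consistently. See also Guttorp (1991), and Guttorp and Siegel (1985) for random walks. Our starting point is Lockhart's idea that a local limit theorem erases everything else from the late generations.

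Piau's proof uses a closed form of the likelihood, which is not available in general. We divide the likelihood by its Gaussian counterpart and show that the quotient converges. The limit posterior is then the prior, conditioned on the mean, the variance and the span, and weighted by this infinite product. We also find the exact condition for the product to converge, and we describe the fluctuations of the posterior. To our knowledge, these three results are new.

## 2. Results

Let $\mathcal P$ be the set of offspring distributions with mean $m>1$ and variance $0<v<\infty$. The span $d$ of $p\in\mathcal P$ is the largest integer such that $p$ is carried by some $a+d\mathbb Z$, and we choose the offset $a$ in $\{0,\ldots,d-1\}$. The *index* of $p$ is $I(p)=(m,v,d)$. Put
$$
T_p(t)=\sum_{j>t}j^2p_j,\qquad \|T\|^2=\int_1^\infty T(t)^2\,\frac{\mathrm dt}t .
$$
We call $p\in\mathcal P$ *tame* if $\|T_p\|<\infty$. Minkowski's inequality gives
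$$
\|T_p\|\le\sum_{j\ge1}j^2\sqrt{\log j}\;p_j. \tag{1}
$$
A parameter $(y,p)$ inherits the index and the tameness of $p$. Parameters carry the topology of coordinatewise convergence.

Let $\mathbb P_\omega$ be the distribution of $X=(X_k)_{k\ge1}$. The survival event $\mathcal S$ is the set of sequences of positive integers. A sequence $x\in\mathcal S$ is *regular with index* $I(x)=(m,v,d)$, where $m>1$ and $0<v<\infty$, if:

- $x_k/m^k$ has a positive finite limit;
- $n^{-1}\sum_{k=1}^n(x_{k+1}-mx_k)^2/x_k$ converges to $v$;
- $d$ is the largest integer for which some $a$ satisfies $x_{k+1}\equiv ax_k \pmod d$ for all $k\ge1$.

Write $\varphi_w$ for the centered Gaussian density with variance $w$, and $|\nu|$ for the total variation norm of a measure $\nu$. The likelihood of $x_{1:n+1}=(x_1,\ldots,x_{n+1})$ and its Gaussian counterpart are
$$
L_n(\omega,x)=p^{*y}(x_1)\prod_{k=1}^np^{*x_k}(x_{k+1}),\qquad
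\Phi_n(m,v,x)=\prod_{k=1}^n\varphi_{vx_k}(x_{k+1}-mx_k).
$$

A prior is a $\sigma$-finite measure $\Pi$ on parameters such that $\int p^{*y}(j)\,\mathrm d\Pi<\infty$ for every $j\ge1$. It may be improper, and $y$ and $p$ may be dependent. The posterior $\Pi_n$ is the probability proportional to $L_n(\omega,X)\Pi(\mathrm d\omega)$. We disintegrate the restriction of $\Pi$ to $\{p\in\mathcal P\}$ as $\int\Pi^\iota\,\lambda(\mathrm d\iota)$, where $\Pi^\iota$ is carried by the parameters of index $\iota$. For an improper prior, one disintegrates an equivalent probability and multiplies by the density.

**Definition 1 (Distributions).** For $\omega$ of index $(m,v,d)$ and $x\in\mathcal S$, let
$$
\ell_n(\omega,x)=\frac{L_n(\omega,x)}{d^n\,\Phi_n(m,v,x)}=p^{*y}(x_1)\prod_{k=1}^n\frac{p^{*x_k}(x_{k+1})}{d\,\varphi_{vx_k}(x_{k+1}-mx_k)},
$$
and $\ell=\limsup_n\ell_n$. For regular $x$, let
$$
\nu_x(\mathrm d\omega)=\ell(\omega,x)\,\Pi^{I(x)}(\mathrm d\omega),\qquad \mu_x=\frac{\nu_x}{|\nu_x|}\quad\text{when }0<|\nu_x|<\infty .
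$$

Throughout, $\omega_0=(y_0,q)$ denotes the true parameter. The main theorem identifies the limit of the posterior.

**Theorem 1 (Posterior distributions).**
*(1) If $q\in\mathcal P$, then $\mathbb P_{\omega_0}$-almost surely on $\mathcal S$, the path $X$ is regular and $I(X)=I(q)$.*

*(2) Let $\Pi$ be any prior under which almost every $p$ with mean greater than $1$ is tame. For $\Pi$-almost every tame $\omega_0$, $\mathbb P_{\omega_0}$-almost surely on $\mathcal S$,*
$$
0<|\nu_X|<\infty\qquad\text{and}\qquad \Pi_n\to\mu_X\ \text{ weakly}.
$$
*Moreover, for $\lambda$-almost every $\iota$ and for every tame $\omega_0$ of index $\iota$, this holds $\mathbb P_{\omega_0}$-almost surely on $\mathcal S\cap\{|\nu_X|>0\}$.*

In the last assertion, $\omega_0$ need not belong to the support of the prior. In the binary model the index determines $p$, so the infinite product cancels and $\mu_X$ is Piau's limit (section 3.3). In general, $\mu_X$ involves the whole path.

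One feature of the binary theorem is not claimed here: it holds along every possible sequence with the right growth rate, whereas theorem 1 is an almost sure statement. For an arbitrary prior, $\Pi^\iota$ is only defined for almost every $\iota$. Theorem 3 below has no exceptional indexes.

The second theorem shows that the product converges and that tameness is the exact condition.

**Theorem 2 (Likelihood ratios).** *Let $\omega=(y,p)$ and $\omega_0=(y_0,q)$ with $p,q\in\mathcal P$. The following holds $\mathbb P_{\omega_0}$-almost surely on $\mathcal S$.*

*(1) The sequence $\ell_n(\omega_0,X)$ has a positive finite limit if $q$ is tame, and tends to infinity otherwise.*

*(2) The ratio $L_n(\omega,X)/L_n(\omega_0,X)$ has a finite limit. This limit is positive if and only if $L_n(\omega,X)>0$ for every $n$, $I(p)=I(q)$, and*
$$
\|T_p-T_q\|<\infty .
$$

Thus, for tame $p$ and $q$ with the same index, $\ell_n(\omega,X)$ converges, and its limit vanishes only if one of its factors does. By Fubini's theorem, the limit $\mu_X$ in theorem 1 is equivalent to the restriction of $\Pi^{I(X)}$ to the parameters which allow all the observed transitions.

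In the other direction, theorem 1 fails for every prior with an atom at a nontame element of $\mathcal P$, because $|\nu_X|=\infty$ when that atom is the truth. Section 4.2 shows that the factor $\sqrt{\log j}$ in (1) is optimal, and that Lockhart's conclusion is false under finite variance alone.

To describe fluctuations, fix a set $J$ of three consecutive nonnegative integers. A parameter with finite variance has coordinates
$$
\theta=(m,v),\qquad\eta=\big(y,(p_j)_{j\notin J}\big),
$$
since the total mass and the first two moments determine the three weights on $J$. Put $T_\eta(t)=\sum_{j>t,\,j\notin J}j^2p_j$ and $K(\eta)=1+T_\eta(0)+\|T_\eta\|$.

**Definition 2 (Smooth priors).** A prior is *smooth at* $\theta_0$ if $\Pi=g(\theta,\eta)\,\mathrm d\theta\,\rho(\mathrm d\eta)$, where:

- $g$ is bounded, and vanishes when $(\theta,\eta)$ does not define a parameter;
- $g(\cdot,\eta)$ is continuous at $\theta_0$ for $\rho$-almost every $\eta$;
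- $\int K^{3/2}\,\mathrm d\rho<\infty$.

We then write $\nu^0_x(\mathrm d\eta)=\ell((\theta_0,\eta),x)\,g(\theta_0,\eta)\,\rho(\mathrm d\eta)$ and $\mu_x^0=\nu^0_x/|\nu^0_x|$.

The classical estimators of the mean and the variance are
$$
\hat m_n=\frac1{S_n}\sum_{k=1}^nX_{k+1},\qquad
\hat v_n=\frac1n\sum_{k=1}^n\frac{(X_{k+1}-\hat m_nX_k)^2}{X_k},\qquad\text{where } S_n=\sum_{k=1}^nX_k .
$$

**Theorem 3 (Fluctuations of posterior distributions).** *Let $\omega_0$ be any tame parameter of index $(m_0,v_0,1)$, and let the prior be smooth at $\theta_0=(m_0,v_0)$. Then $|\nu^0_X|<\infty$ almost surely on $\mathcal S$. On $\mathcal S\cap\{|\nu^0_X|>0\}$, in the coordinates $(m,v,\eta)$,*
$$
\Big|\,\Pi_n-\mathcal N\Big(\hat m_n,\frac{\hat v_n}{S_n}\Big)\otimes\mathcal N\Big(\hat v_n,\frac{2\hat v_n^2}{n}\Big)\otimes\mu^0_X\,\Big|\longrightarrow0\quad\text{in }\mathbb P_{\omega_0}\text{-probability.}
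$$

The posterior therefore splits into three independent parts, of sizes $m_0^{-n/2}$, $n^{-1/2}$ and $1$. The hypotheses allow infinite dimensional priors, such as those of Ferguson (1973).

**Proposition 1 (Dirichlet priors).** *Let $p$ be a Dirichlet process with parameters $\alpha_j>0$, $j\ge0$, such that $\sum_jj^4\alpha_j<\infty$ and $\alpha_j\ge1$ on $J$. Let $y$ be independent of $p$, with any proper prior. This prior is smooth at every $\theta_0$. If $q$ is tame and charges each point of $J$, then $|\nu_X^0|>0$ almost surely on $\mathcal S$.*

Section 3 contains the proof of theorem 1, section 4 that of theorem 2, and section 5 those of theorem 3 and proposition 1.

## 3. Posterior distributions

### 3.1. Preliminaries

The letters $c$ and $C$ denote positive constants which may change from line to line. For offspring distributions in $\mathcal P$, $X_k/m^k$ has a positive finite limit almost surely on $\mathcal S$, see Athreya and Ney (1972), section I.6.

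For any $p$ with $M_p=\sum_jj^2p_j<\infty$ and any $N>0$, let
$$
\varepsilon_p(N)=\sum_{j\ge1}j^2p_j\min\big(j/\sqrt N,\sqrt N/j\big).
$$
Then $\varepsilon_p(N)\le M_p$. Also $\varepsilon_p(N)\ge N^{-1/2}$ when $p\in\mathcal P$ and $N\ge1$. If $N/b\le N'\le bN$, a termwise comparison gives
$$
\varepsilon_p(N')\le\sqrt b\,\varepsilon_p(N),\qquad |T_p(\sqrt{N'})-T_p(\sqrt N)|\le\sqrt b\,\varepsilon_p(N). \tag{2}
$$
For $r>1$, summing two geometric series for each $j$ gives
$$
\sum_{k\ge0}\varepsilon_p(r^k)\le 2M_p/(1-r^{-1/2}). \tag{3}
$$
Suppose that $x_k/r^k$ has a positive finite limit, and let $f$ be $T_p$ or $T_p-T_q$. By (2) and (3), on $[r^{k/2},r^{(k+1)/2}]$ the function $f$ differs from $f(\sqrt{x_k})$ by an amount which is summable in $k$. These intervals have equal measure for $\mathrm dt/t$. Hence
$$
\sum_k\varepsilon_p(x_k)<\infty,\qquad\text{and}\qquad\sum_kf(\sqrt{x_k})^2<\infty\iff\|f\|<\infty. \tag{4}
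$$

The Hellinger distance $H$ between discrete probabilities is defined by $H(\pi,\pi')^2=1-\sum_j\sqrt{\pi(j)\pi'(j)}$. It satisfies $H^2\le|\pi-\pi'|\le\sqrt8\,H$.

Let $p\in\mathcal P$ have index $(m,v,d)$ and offset $a$. Let $\gamma_{N,w}$ be the measure with weights $d\,\varphi_{Nw}(j-Nm)$ on $aN+d\mathbb Z$, and $G_{N,w}=\gamma_{N,w}/|\gamma_{N,w}|$. Comparing the sum of a unimodal function with its integral gives
$$
|\gamma_{N,w}|=1+O(N^{-1/2}). \tag{5}
$$
Next, $\sqrt{\varphi_{Nw}\varphi_{Nw'}}$ is the Gaussian density with variance $2Nww'/(w+w')$, multiplied by $\big(1-(\sqrt w-\sqrt{w'})^2/(w+w')\big)^{1/2}$. With (5), this yields
$$
c(w-w')^2-CN^{-1/2}\le H(G_{N,w},G_{N,w'})^2\le C(w-w')^2+CN^{-1/2}. \tag{6}
$$
For fixed $d$, these estimates are uniform in $m$, and in $w,w'$ in a compact subset of $]0,\infty[$.

The first lemma is a local limit theorem whose error is summable along geometric sequences. The use of a truncated variance to obtain summable errors goes back to Friedman, Katz and Koopmans (1966). The Fourier method is classical, see Petrov (1975), chapter VII.

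**Lemma 1.** *Let $p\in\mathcal P$ and $v_N=v-T_p(\sqrt N)$. Let $F$ be a finite subset of the support of $p$ whose differences have greatest common divisor $d$. For $N\ge N_0$,*
$$
v_N\ge c,\qquad |p^{*N}-G_{N,v_N}|\le C\varepsilon_p(N).
$$
*The constants $N_0,c,C$ depend only on $F$, on a lower bound $\kappa>0$ for the weights of $p$ on $F$, and on an upper bound for $M_p$.*

*Proof of lemma 1.* Write $\varepsilon=\varepsilon_p(N)$ and take $N\ge6+(\max F)^2$. Let $\xi$ have distribution $p$. Put $\tilde\xi=\xi$ if $\xi\le\sqrt N$ and $\tilde\xi=a$ otherwise, and let $\tilde p,\tilde m,\tilde v$ be the distribution, mean and variance of $\tilde\xi$. The definition of $\varepsilon$ gives
$$
|p^{*N}-\tilde p^{*N}|\le2N\,\mathbb P(\xi>\sqrt N)\le2\varepsilon,\qquad0\le m-\tilde m\le\varepsilon/\sqrt N,
$$
$$
0\le\tilde v-v_N=a^2\,\mathbb P(\xi>\sqrt N)+m^2-\tilde m^2\le C/\sqrt N,\qquad\beta:=1+\mathbb E|\tilde\xi-\tilde m|^3\le C\varepsilon\sqrt N .
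$$
Since $\tilde v\ge\kappa^2$, the lower bound on $v_N$ follows.

Let $\chi$ be the characteristic function of $\tilde\xi-\tilde m$ and $\psi(t)=\mathrm e^{-\tilde vt^2/2}$. For $|t|\le\pi/d$,
$$
1-|\chi(t)|^2\ge\kappa^2\sum_{j,j'\in F}\big(1-\cos((j-j')t)\big)\ge ct^2,
$$
because the sum vanishes only at $t=0$ on this interval and has a positive second derivative there. So $|\chi|$ and $\psi$ are at most $\mathrm e^{-ct^2}$ on this interval.

Taylor's formula gives $|(\chi-\psi)^{(r)}(t)|\le C\beta|t|^{3-r}$ for $r=0,1,2$. The first derivatives of $\chi$ and $\psi$ are bounded by $C|t|$, and their second derivatives by $C$. Put $D=\chi^N-\psi^N$. From $|\chi^k-\psi^k|\le k|\chi-\psi|\mathrm e^{-c(k-1)t^2}$ and $(\chi^N)''=N\chi^{N-1}\chi''+N(N-1)\chi^{N-2}\chi'^2$, we get
$$
|D(t)|\le C\beta N|t|^3\mathrm e^{-cNt^2},\qquad|D''(t)|\le C\beta\big(N|t|+N^2|t|^3+N^3|t|^5\big)\mathrm e^{-cNt^2}.
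$$
The integrals of these bounds are at most $C\beta/N$ and $C\beta$ respectively.

For $j\in aN+d\mathbb Z$, $z=j-N\tilde m$ and $r\in\{0,2\}$, Fourier inversion reads
$$
(\mathrm iz)^r\tilde p^{*N}(j)=\frac d{2\pi}\int_{-\pi/d}^{\pi/d}\mathrm e^{-\mathrm itz}(\chi^N)^{(r)}(t)\,\mathrm dt,\qquad
(\mathrm iz)^r\varphi_{N\tilde v}(z)=\frac1{2\pi}\int_{\mathbb R}\mathrm e^{-\mathrm itz}(\psi^N)^{(r)}(t)\,\mathrm dt .
$$
The range $|t|>\pi/d$ contributes $O(\mathrm e^{-cN})$ to the last integral. Therefore
$$
|\tilde p^{*N}(j)-d\,\varphi_{N\tilde v}(z)|\le C\beta/(N+z^2),
$$
and the sum over $j$ is at most $C\beta/\sqrt N\le C\varepsilon$.

Finally, differentiate the Gaussian weights along the segment from $(\tilde m,\tilde v)$ to $(m,v_N)$. Their total change is at most $C(\sqrt N|m-\tilde m|+|\tilde v-v_N|)\le C\varepsilon$. By (5), normalizing them costs $CN^{-1/2}\le C\varepsilon$. ∎

**Lemma 2.** *Let $p\in\mathcal P$ and $Z_k=(X_{k+1}-mX_k)/\sqrt{X_k}$. One can realize $X$, with distribution $\mathbb P_{(y,p)}$, together with an i.i.d. standard Gaussian sequence $(\zeta_k)$, so that almost surely on $\mathcal S$, for all large $k$,*
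$$
|Z_k-\sqrt{v_{X_k}}\,\zeta_k|\le d/\sqrt{X_k}.
$$

*Proof of lemma 2.* Let $\zeta$ be standard Gaussian and $N\ge N_0$. Round $Nm+\sqrt{Nv_N}\,\zeta$ to the nearest point of $aN+d\mathbb Z$. The resulting distribution is within $d\int|\varphi_{Nv_N}'|\le CN^{-1/2}$ of $\gamma_{N,v_N}$. By lemma 1 and maximal coupling, $\zeta$ can be coupled with a variable $Y$ of distribution $p^{*N}$ so that
$$
\mathbb P\big(|Y-Nm-\sqrt{Nv_N}\,\zeta|>d\big)\le C\varepsilon_p(N).
$$
For $N<N_0$, take $Y$ and $\zeta$ independent. Given the past, draw $(X_{k+1},\zeta_k)$ from this coupling with $N=X_k$. The $\zeta_k$ are then i.i.d., and (4) with the conditional Borel–Cantelli lemma gives the claim. ∎

The next lemma is a form of the criterion of Kakutani (1948) and of Kabanov, Liptser and Shiryaev (1977).

**Lemma 3.** *Let $\pi_k$ be a probability on $\mathbb Z$ which depends on $X_k$, and let $r_k=\pi_k(X_{k+1})/p^{*X_k}(X_{k+1})$. Almost surely under $\mathbb P_{(y,p)}$, the product $r_1\cdots r_n$ has a finite limit. This limit is positive if and only if every $r_k$ is positive and $\sum_kH(p^{*X_k},\pi_k)^2<\infty$.*

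*Proof of lemma 3.* Put $h_k=H(p^{*X_k},\pi_k)^2$ and $Y_k=\sqrt{r_k}-1$. Conditionally on $X_{1:k}$, the variable $r_k$ has mean at most $1$, $Y_k$ has mean $-h_k$, and $Y_k^2$ has mean at most $2h_k$. Hence $\prod_{k\le n}r_k$ and $\prod_{k\le n}\sqrt{r_k}\,\mathrm e^{h_k}$ are nonnegative supermartingales, and both converge. This forces the first limit to vanish when $\sum h_k=\infty$.

On $\{\sum h_k<\infty\}$, the series $\sum Y_k^2$ and the martingale $\sum(Y_k+h_k)$ converge. So does $\sum\log(1+Y_k)$, provided no $r_k$ vanishes. ∎

### 3.2. Proof of theorem 1

For part (1), write $I(q)=(m,v,d)$. The first condition of regularity was recalled above. The second follows from lemma 2, from $v_N\to v$ and from the law of large numbers for $(\zeta_k^2)$.

For the third, the congruences hold modulo $d$. If $e$ does not divide $d$, then $q$ is not concentrated on one class modulo $e$. Given $X_{1:k}$ with $X_k\ge1$, the probability that $X_{k+1}\equiv a'X_k\pmod e$ is thus at most $\max_rq(r+e\mathbb Z)<1$. So almost surely on $\mathcal S$, each of the countably many pairs $(e,a')$ fails at some time.

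The plan for part (2) is to show that $\ell(\omega,\cdot)$ is a likelihood for the infinite path, among the tame parameters of a given index. Bayes' formula then gives the posterior given the whole path, and the martingale argument of Doob (1949) gives convergence.

**Lemma 4.** *Let $p\in\mathcal P$. Then $\mathbb P_\omega$-almost surely on $\mathcal S$, $\ell_n(\omega,X)$ converges in $]0,\infty]$. The limit is finite if and only if $p$ is tame.*

*Proof of lemma 4.* Apply lemma 3 with $\pi_k=G_{X_k,v}$ if $X_k\ge1$, and $\pi_k=\delta_0$ otherwise. On $\mathcal S$, every $r_k$ is positive and
$$
p^{*y}(X_1)/\ell_n(\omega,X)=\prod_{k=1}^nr_k\,|\gamma_{X_k,v}| .
$$
By (5), the product of the masses $|\gamma_{X_k,v}|$ has a positive finite limit. By lemma 1 and (4),
$$
\sum_kH\big(p^{*X_k},G_{X_k,v_{X_k}}\big)^2<\infty, \tag{7}
$$
where the finitely many terms with $X_k<N_0$ are omitted. By the triangle inequality and (6), the series in lemma 3 converges if and only if $\sum_kT_p(\sqrt{X_k})^2$ does. By (4), this means that $p$ is tame. ∎

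Let $\Omega_\iota$ be the set of regular sequences of index $\iota$, and $\Omega$ the set of all regular sequences.

**Lemma 5.** *For each $\iota=(m,v,d)$, there is a $\sigma$-finite measure $R_\iota$ on $\Omega_\iota$ such that $\mathbb P_\omega(\mathrm dx)=\ell(\omega,x)R_\iota(\mathrm dx)$ on $\Omega_\iota$, for every tame $\omega$ of index $\iota$.*

*Proof of lemma 5.* We work separately on each of the countably many nonempty pieces of $\Omega_\iota$ on which $(x_1,x_2)$ is fixed. Choose $a$ with $x_2\equiv ax_1\pmod d$. If also $x_2\equiv a'x_1$, then $a^kx_1\equiv a'^kx_1$ for every $k$, by induction. Hence $x_{k+1}\in a^kx_1+d\mathbb Z$ for every sequence of the piece. The same is true of every path of a process of index $\iota$ which begins with $(x_1,x_2)$.

Let $R$ be the distribution of the following Markov chain, started with $(x_1,x_2)$. At time $k\ge2$, it jumps from $N\ge1$ to $j\in a^kx_1+d\mathbb Z$ with probability proportional to $\varphi_{Nv}(j-Nm)$, and from $N\le0$ to $0$.

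Let $P$ be the restriction of $\mathbb P_\omega$ to $\{X_{1:2}=x_{1:2}\}$. On $\sigma(X_{1:n+1})$, $P$ has a density $D_n$ with respect to $R$. On the piece,
$$
D_n=\ell_n(\omega,x)\,b_n(x),\qquad b_n(x)=d\,\varphi_{vx_1}(x_2-mx_1)\prod_{k=2}^n|\gamma_{x_k,v}| .
$$
The factor $b_n$ does not depend on $\omega$, and has a positive finite limit $b_\infty$ by (5).

With $D=\limsup D_n$, the Lebesgue decomposition of $P$ is $P(B)=\int_BD\,\mathrm dR+P(B\cap\{D=\infty\})$, see Durrett (2019), theorem 4.3.5. By lemma 4, the last term vanishes on the piece. So $R_\iota=b_\infty R$ has the required property there. ∎

We can now prove part (2). The measure $\mathbb M(\mathrm d\omega,\mathrm dx)=\Pi(\mathrm d\omega)\mathbb P_\omega(\mathrm dx)$ is finite on each set $\{x_1=j\}$ with $j\ge1$. A process with mean at most $1$ dies out or stays constant, so it gives no mass to $\Omega$. By part (1), lemma 5 and Fubini's theorem, for nonnegative measurable $f$ and $h$,
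$$
\int_{x\in\Omega}f(\omega)h(x)\,\mathrm d\mathbb M=\int\lambda(\mathrm d\iota)\int_{\Omega_\iota}\nu_x(f)\,h(x)\,R_\iota(\mathrm dx). \tag{8}
$$
Take $f=1$. Choosing for $h$ the indicators of $\{x_1=j\}$ and of $\{|\nu_x|=0\}$ shows that $0<|\nu_x|<\infty$ holds $\mathbb M$-almost everywhere on $\Omega$. Comparing (8) for the pairs $(f,h)$ and $(1,\mu_x(f)h)$ then shows that, on $\Omega$, $\mu_X$ is the conditional distribution of $\omega$ given $X$.

For bounded $f$, $\Pi_n(f)$ is the conditional expectation of $f$ given $X_{1:n+1}$. By Lévy's martingale theorem, applied on each $\{x_1=j\}$, it converges to $\mu_X(f)$ almost everywhere on $\Omega$. Using a countable convergence determining family of functions $f$ gives the first assertion.

Let $B$ be the set of $x\in\Omega$ such that $|\nu_x|>0$ and the conclusion fails. It is $\mathbb M$-negligible. By (8) with $f=1$, $R_\iota(B\cap\Omega_\iota)=0$ for $\lambda$-almost every $\iota$. For such $\iota$, part (1) and lemma 5 give $\mathbb P_{\omega_0}(B)=0$ for every tame $\omega_0$ of index $\iota$. ∎

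### 3.3. Remarks

Let $p=(1-u)\delta_1+u\delta_2$. Give $u$ any prior on $]0,1[$, and give $y$ the independent Jeffreys weights $4^{-y}\binom{2y}y$. Since $p^{*y}(x_1)=\binom y{x_1-y}u^{x_1-y}(1-u)^{2y-x_1}$, theorem 1 gives
$$
\mu_x\propto\sum_y\binom{2y}y\binom y{x_1-y}\Big(\frac{(1-u)^2}{4u}\Big)^y\,\delta_y\otimes\delta_u,
$$
which is the limit found by Piau (2008).

Piau's prior for $u$ depends on $n$. It is the arcsine density multiplied by $w_n(u)=(\sum_{k=0}^{n-1}(1+u)^k)^{1/2}$, and this factor has no effect on the limit. Indeed, by Hoeffding's inequality, the event
$$
\{X_{n-1}\ge n^7,\ |X_n/X_{n-1}-1-u|>n^{-2}\}
$$
has probability at most $2\mathrm e^{-2n^3}$ given $(\omega,X_1)$. By Markov's inequality and the Borel–Cantelli lemma, the posterior given $X_{1:n}$ under the arcsine prior eventually puts mass at most $\mathrm e^{-n^2}$ outside an interval of length $2n^{-2}$. Since $1\le w_n\le2^{n/2}$ and $|(\log w_n)'|\le n$, weighting by $w_n$ changes this posterior by $o(1)$ in total variation.

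## 4. Likelihood ratios

### 4.1. Proof of theorem 2

Part (1) is lemma 4. For part (2), apply lemma 3 under $\mathbb P_{\omega_0}$ with $\pi_k=p^{*X_k}$. The ratio has a finite limit $D$, which vanishes if some $L_n(\omega,X)$ does.

Suppose that $I(p)\ne I(q)$. Fatou's lemma gives $\mathbb E_{\omega_0}(D\mathbf 1_B)\le\mathbb P_\omega(B)$ for cylinder sets $B$, hence for all measurable $B$. Take $B=\Omega_{I(q)}$. By theorem 1(1), $\mathbb P_\omega(B)=0$ and $\mathbb P_{\omega_0}(\mathcal S\setminus B)=0$. So $D=0$ on $\mathcal S$.

Suppose that $I(p)=I(q)$, and consider a surviving path along which every $L_n(\omega,X)$ is positive. Then $p^{*X_k}$ and $q^{*X_k}$ both charge $X_{k+1}$, so they live on the same coset of $d\mathbb Z$ and define the same measures $G_{X_k,w}$. By lemma 1 and (4), the bound (7) holds for both $p$ and $q$. Their truncated variances differ by $|T_p-T_q|(\sqrt{X_k})$. By the triangle inequality, (6) and (4),
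$$
\sum_kH(p^{*X_k},q^{*X_k})^2<\infty\iff\sum_k(T_p-T_q)(\sqrt{X_k})^2<\infty\iff\|T_p-T_q\|<\infty .
$$
Lemma 3 concludes. ∎

### 4.2. Sharp moment condition

Let $f\ge0$ satisfy $f(j)=o(\sqrt{\log j})$. Choose increasing integers $j_r$, $r\ge1$, with $\sqrt{\log j_r}\ge2^r(1+f(j_r))$. Give $j_r$ the weight $1/(j_r^2\sqrt{\log j_r})$ and put the remaining mass at $2$. The resulting $q$ belongs to $\mathcal P$ and satisfies $\sum_jj^2f(j)q_j<\infty$. However,
$$
\|T_q\|^2=\sum_{j,k\ge1}j^2k^2q_jq_k\log\min(j,k)\ge\sum_r1=\infty .
$$
So no function of smaller order can replace $\sqrt{\log j}$ in the sufficient condition given by (1).

Now let $q\in\mathcal P$ be any nontame distribution. Multiply $q_j$ by $2^{-j}$ for all $j$ above a large level. Then restore the total mass and the first two moments by small changes of three fixed positive weights. This produces a tame $p$ with the same index and support as $q$. Since $\|T_p-T_q\|=\infty$, the two processes are mutually singular on $\mathcal S$. One surviving path tells them apart, although their means, variances and lattices agree.

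## 5. Fluctuations of posterior distributions

We follow Le Cam's scheme, in which tests dispose of distant parameters, see van der Vaart (1998), chapter 10. A related splitting occurs in partially identified models, see Moon and Schorfheide (2012). There the unidentified part keeps its conditional prior, while here it is reweighted by $\ell$.

### 5.1. Preliminaries

Probabilities refer to $\mathbb P=\mathbb P_{\omega_0}$ unless indicated. Tightness and convergence in probability are meant conditionally on $\mathcal S$. We drop $X$ from the notation and write $L_n^0=L_n(\omega_0)$, $\hat\theta_n=(\hat m_n,\hat v_n)$ and $Z_k=(X_{k+1}-m_0X_k)/\sqrt{X_k}$. Introduce
$$
s=m_0^{n/2}(m-m_0),\qquad t=\sqrt n\,(v-v_0),\qquad\tau_n=m_0^{-n/2}n^{-1/2},
$$
so that $\mathrm d\theta=\tau_n\,\mathrm ds\,\mathrm dt$. Let $B_n(A)$ be the set of $\theta$ with $|s|\le A$ and $|t|\le A$. For $b>1$, let $\Delta_k=[m_0^k/b,\,bm_0^k]$.

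**Lemma 6.** *The following sequences are tight:*
$$
Z_n,\qquad n^{-1/2}\sum_{k\le n}(\cos Z_k-\mathrm e^{-v_0/2}),\qquad m_0^{n/2}(\hat m_n-m_0),\qquad\sqrt n\,(\hat v_n-v_0).
$$

*Proof of lemma 6.* By lemma 2, (4) and the tameness of $q$, one has $|Z_k-\sqrt{v_0}\,\zeta_k|\le e_k(1+|\zeta_k|)$ with $\sum e_k^2<\infty$, almost surely on $\mathcal S$. The Cauchy–Schwarz inequality and the law of large numbers give
$$
\sum_{k\le n}\big(|Z_k^2-v_0\zeta_k^2|+|\cos Z_k-\cos(\sqrt{v_0}\,\zeta_k)|\big)=O(\sqrt n).
$$
With the central limit theorem, this proves the tightness of the first two sequences and of $n^{-1/2}\sum_{k\le n}(Z_k^2-v_0)$.

The martingale $S_n(\hat m_n-m_0)=\sum_{k\le n}(X_{k+1}-m_0X_k)$ has variance $v_0\mathbb E(S_n)=O(m_0^n)$, and $S_n/m_0^n$ has a positive finite limit on $\mathcal S$. This handles the third sequence. The fourth follows from $n\hat v_n=\sum_{k\le n}Z_k^2-S_n(\hat m_n-m_0)^2$. ∎

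Let $f_n(\theta)$ be the density of the product of the two Gaussian distributions in theorem 3, and put $c_n=\Phi_n(\hat\theta_n)/f_n(\hat\theta_n)$. A direct computation gives
$$
\log\frac{\Phi_n(\theta)}{\Phi_n(\hat\theta_n)}=-\frac{S_n(m-\hat m_n)^2}{2v}-\frac n2\Big(\frac{\hat v_n}v-1-\log\frac{\hat v_n}v\Big)\le0 .
$$
By lemma 6 and Taylor's formula, for every fixed $A$,
$$
\sup_{B_n(A)}\Big|\frac{\Phi_n}{c_nf_n}-1\Big|\to0\ \text{ in probability},\qquad\sup_{\theta\in B_n(A)}\frac{\Phi_n(\hat\theta_n)}{\Phi_n(\theta)}\ \text{ is tight}. \tag{9}
$$
Also $\tau_nf_n(\hat\theta_n)$ is tight. Since $L_n^0=\ell_n(\omega_0)\Phi_n(\theta_0)$, lemma 4 shows that
$$
\tau_n\sup_\theta\Phi_n(\theta)/c_n\quad\text{and}\quad\tau_nL^0_n/c_n\quad\text{are tight}. \tag{10}
$$

### 5.2. Distant parameters

**Lemma 7.** *For every $\delta>0$,*
$$
\lim_{A\to\infty}\limsup_{n\to\infty}\,\mathbb P\Big(\mathcal S,\ \int_{\theta\notin B_n(A)}L_n\,\mathrm d\Pi>\delta\tau_nL_n^0\Big)=0 .
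$$

*Proof of lemma 7.* For $n\ge4$, let $E_n$ be the event that $X_k\in\Delta_k$ for $1\le k\le n$, and
$$
|Z_{n-1}|\le b,\qquad|Z_n|\le b,\qquad\Big|\sum_{k\le n-2}(\cos Z_k-\mathrm e^{-v_0/2})\Big|\le b\sqrt n .
$$
By lemma 6, $\limsup_n\mathbb P(\mathcal S\setminus E_n)\to0$ as $b\to\infty$. As $E_n$ depends only on $X_{1:n+1}$, one has $\mathbb E(\mathbf 1_{E_n}L_n(\omega)/L_n^0)\le\mathbb P_\omega(E_n)$. By Markov's inequality, it suffices to prove that, for fixed $b$,
$$
\lim_{A\to\infty}\limsup_{n\to\infty}\ \tau_n^{-1}\int_{\theta\notin B_n(A)}\mathbb P_\omega(E_n)\,\Pi(\mathrm d\omega)=0. \tag{11}
$$
Fix $\omega=(\theta,\eta)$, supercritical or not, and write $K=K(\eta)$. The constants below depend only on $b$, $J$ and $\theta_0$. Note that $m^2$, $v$, $M_p$ and $\|T_p\|$ are at most $CK$.

The last two generations test the mean. Let $k\in\{n-1,n\}$ and $X_k\in\Delta_k$. If $|Z_k|\le b$, then $|X_{k+1}-mX_k|/\sqrt{X_k}\ge c|s|-b$. By Chebyshev's inequality,
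$$
\mathbb P_\omega\big(|Z_k|\le b\mid X_{1:k}\big)\le C\min(1,K/s^2). \tag{12}
$$

The earlier generations test the variance. Let $\xi$ have distribution $p$, and let $\chi$ be the characteristic function of $Y=\xi-m$. By Taylor's formula and $|Y|\le\max(\xi,m)$,
$$
\begin{aligned}
|\chi(N^{-1/2})^N-\mathrm e^{-v/2}|&\le\mathbb E\big(Y^2\min(1,|Y|/\sqrt N)\big)+v^2/N\\
&\le\varepsilon_p(N)+T_p(\sqrt N)+m^3/\sqrt N+v^2/N .
\end{aligned}
$$
The left side is at most $2$, and $\min(2,z)\le2z^\alpha$ for $0<\alpha\le1$. Taking $\alpha=2/3$ and $\alpha=1/2$, we may replace the last two terms by $CKN^{-1/3}$. Therefore
$$
\big|\mathbb E_\omega(\cos Z_k\mid X_k=N)-\mathrm e^{-v/2}\big|\le\sqrt N\,|m-m_0|+\varepsilon_p(N)+T_p(\sqrt N)+CKN^{-1/3}.
$$
Since $T_p$ is nonincreasing, $\sum_{k\ge1}T_p(m_0^{k/2})^2\le C\|T_p\|^2$. By (2), (3) and the Cauchy–Schwarz inequality, on $E_n$ these errors sum over $k\le n-2$ to at most $C\sqrt n\,(K+|s|)$.

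Consider
$$
W=\sum_{k\le n-2}\big(\cos Z_k-\mathbb E_\omega(\cos Z_k\mid X_k)\big)\mathbf 1_{\{X_k\ge1\}}.
$$
It depends only on $X_{1:n-1}$, and under $\mathbb P_\omega$ it is centered with variance at most $n$. Since $|\mathrm e^{-v/2}-\mathrm e^{-v_0/2}|\ge c\min(|v-v_0|,1)$, on $E_n$ we have
$$
|W|/\sqrt n\ge c\min(|t|,\sqrt n)-C(K+|s|).
$$
Apply (12) twice, then Chebyshev's inequality to $W$. This gives
$$
\mathbb P_\omega(E_n)\le C\min\Big(1,\frac{K^2}{s^4}\Big)\Big[\min\Big(1,\frac{(K+|s|)^2}{t^2}\Big)+\min\Big(1,\frac{(K+|s|)^2}n\Big)\Big]. \tag{13}
$$

We integrate (13) against $\tau_n^{-1}\Pi=g\,\mathrm ds\,\mathrm dt\,\rho(\mathrm d\eta)$, using the boundedness of $g$ and
$$
\iint\min(1,K^2/s^4)\,(K+|s|)\,\mathrm ds\,\mathrm d\rho\le C\int K^{3/2}\,\mathrm d\rho<\infty. \tag{14}
$$
The first term in the bracket does not depend on $n$, and its integral in $t$ is $4(K+|s|)$. By (14), its contribution from $\max(|s|,|t|)>A$ tends to $0$ as $A\to\infty$, uniformly in $n$.

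For the second term, fix $(s,\eta)$. Since $v+m^2-T_\eta(0)$ lies in $[0,(\max J)^2]$, the function $g$ vanishes unless $t$ lies in an interval of length $C\sqrt n$. Now $\sqrt n\min(1,(K+|s|)^2/n)$ is at most $K+|s|$ and tends to $0$. By (14) and dominated convergence, this contribution tends to $0$ as $n\to\infty$. Hence (11) holds. ∎

### 5.3. Nearby parameters

From here on, $\ell_n(\theta,\eta)$ stands for $L_n(\theta,\eta)/\Phi_n(\theta)$, and is $0$ if $(\theta,\eta)$ is not a parameter. This agrees with definition 1 when the span is $1$.

**Lemma 8.** *Almost surely on $\mathcal S$, $|\nu_X^0|<\infty$. For every $A$,*
$$
\tau_n^{-1}\iint_{\theta\in B_n(A)}\big|\ell_n(\theta,\eta)g(\theta,\eta)-\ell(\theta_0,\eta)g(\theta_0,\eta)\big|\,\mathrm d\theta\,\rho(\mathrm d\eta)\to0\quad\text{in probability.}
$$

*Proof of lemma 8.* We discard the $\rho$-negligible set where $K(\eta)=\infty$ or $g(\cdot,\eta)$ is discontinuous at $\theta_0$.

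Suppose first that $g(\theta_0,\eta)>0$. Then $(\theta,\eta)$ is a parameter for all $\theta$ near $\theta_0$. The map from $\theta$ to the weights on $J$ is a homeomorphism onto the plane of triples with the prescribed sum. So these weights are positive at $\theta_0$, and bounded below on a small compact neighborhood $V$ of $\theta_0$. In particular, the distribution $p^0$ with coordinates $(\theta_0,\eta)$ is tame with span $1$. By theorem 2, $\ell_n(\theta_0,\eta)\to\ell(\theta_0,\eta)$ almost surely on $\mathcal S$.

Fix $b$, and let $D_n$ be the finite set of integer sequences $x_{1:n+1}$ with $x_k\in\Delta_k$ for each $k$. We claim that there are numbers $\delta_l\to0$, depending on $\eta$ and $b$, such that for large $l$,
$$
\sum_{x\in D_n}|\ell_n(\theta,\eta)-\ell_l(\theta,\eta)|\,\Phi_n(\theta)\le\delta_l\qquad(\theta\in V,\ n>l). \tag{15}
$$
Indeed, lemma 1 holds with $F=J$ uniformly on $V$. For large $N$, the distribution $p$ with coordinates $(\theta,\eta)$ satisfies $T_p(\sqrt N)=T_{p^0}(\sqrt N)$ and $\varepsilon_p(N)\le C\varepsilon_{p^0}(N)$. By (2) and (6), for large $k$ and $N\in\Delta_k$,
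$$
H(p^{*N},G_{N,v})^2\le h_k:=C\big(T_{p^0}(m_0^{k/2})^2+\varepsilon_{p^0}(m_0^k)\big),
$$
and $\sum h_k<\infty$ by (4).

Let $\tilde L_n$ be the likelihood of a chain which moves like the process of parameter $(\theta,\eta)$, except that it jumps according to $G_{X_k,v}$ whenever $k>l$ and $X_k\in\Delta_k$. Negative states are sent to $0$. Summing successively over $x_{n+1},x_n,\ldots$ gives
$$
\sum\sqrt{L_n\tilde L_n}\ge\prod_{k>l}(1-h_k),\qquad\text{hence}\qquad\sum|L_n-\tilde L_n|\le\Big(8\sum_{k>l}h_k\Big)^{1/2}.
$$
On $D_n$, one has $\ell_n\Phi_n=L_n$ and, by (5), $\ell_l\Phi_n=(1+O(m_0^{-l/2}))\tilde L_n$. This proves (15).

Let $E_n'$ be the event that $X_k\in\Delta_k$ and $L_k^0\le b\,\Phi_k(\theta_0)$ for every $k\ge1$, and that $L_n^0\le b\,\Phi_n(\theta)$ for every $\theta\in B_n(A)$. By lemma 4 and (9), $\limsup_n\mathbb P(\mathcal S\setminus E_n')\to0$ as $b\to\infty$. For every nonnegative function $h$ of $x_{1:k+1}$,
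$$
\mathbb E(h\mathbf 1_{E'_n})\le b\sum_{x\in D_k}h\,\Phi_k(\theta), \tag{16}
$$
provided either $\theta=\theta_0$, or $k=n$ and $\theta\in B_n(A)$.

By (16), $\mathbb E(\ell_n(\theta,\eta)\mathbf 1_{E_n'})\le b$ for every $\eta$ and $\theta\in B_n(A)$. By (16) and Fatou's lemma, $\mathbb E(\ell(\theta_0,\eta)\mathbf 1_{E_n'})\le b$ when $g(\theta_0,\eta)>0$. Since $g$ is bounded and $\rho$ is finite, $|\nu_X^0|$ is almost surely finite on $E_n'$, hence on $\mathcal S$.

Now fix $(s,t,\eta)$ with $|s|,|t|\le A$, and let $\theta_n=\theta_0+(sm_0^{-n/2},tn^{-1/2})$. By the bounds above and dominated convergence, it remains to show that
$$
\mathbb E\big(|\ell_n(\theta_n,\eta)g(\theta_n,\eta)-\ell(\theta_0,\eta)g(\theta_0,\eta)|\mathbf 1_{E_n'}\big)\to0 .
$$
If $g(\theta_0,\eta)=0$, this expectation is at most $b\,g(\theta_n,\eta)$, which tends to $0$. Otherwise, (15), (16) and Fatou's lemma give, for large $l$ and then large $n$,
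$$
\mathbb E\big(|\ell_n(\theta_n,\eta)-\ell_l(\theta_n,\eta)|\mathbf 1_{E'_n}\big)\le b\delta_l,\qquad
\mathbb E\big(|\ell(\theta_0,\eta)-\ell_l(\theta_0,\eta)|\mathbf 1_{E'_n}\big)\le b\delta_l .
$$
For fixed $l$, $\ell_l(\theta_n,\eta)\to\ell_l(\theta_0,\eta)$ uniformly on the finite set $D_l$. Also $g(\theta_n,\eta)\to g(\theta_0,\eta)$. Letting $n\to\infty$, then $l\to\infty$, finishes the proof. ∎

### 5.4. Proof of theorem 3

Abbreviate $\ell g_0=\ell(\theta_0,\eta)g(\theta_0,\eta)$. We show that
$$
\iint\big|L_ng/c_n-f_n\,\ell g_0\big|\,\mathrm d\theta\,\mathrm d\rho\to0\quad\text{in probability.} \tag{17}
$$
On $B_n(A)$, the integrand is at most
$$
|\ell_ng-\ell g_0|\,\Phi_n/c_n+\ell g_0\,|\Phi_n/c_n-f_n| .
$$
The integral of the first term tends to $0$ by lemma 8 and (10). That of the second tends to $0$ by (9), since $|\nu_X^0|<\infty$.

Outside $B_n(A)$, the integral of $L_ng/c_n$ is controlled by lemma 7 and (10). The integral of $f_n\,\ell g_0$ equals $|\nu_X^0|\int_{\theta\notin B_n(A)}f_n$, which is controlled by lemma 6. Both vanish in probability when $n\to\infty$ and then $A\to\infty$. This proves (17).

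The two measures compared in (17) are proportional to $\Pi_n$ and to the product measure of the theorem, and the second has mass $|\nu_X^0|$. When this mass is positive, their normalized versions differ by at most $2/|\nu^0_X|$ times the integral in (17). ∎

### 5.5. Proof of proposition 1

Let $\sigma=\sum_{j\in J}p_j$. Represent $p$ as a normalized sequence of independent gamma variables. Then $\sigma$, $(p_j/\sigma)_{j\in J}$ and $\bar p=(p_j/(1-\sigma))_{j\notin J}$ are independent. The variable $\sigma$ is beta distributed with first parameter at least $3$, so $\mathbb E(\sigma^{-2})<\infty$.

The vector $(p_j/\sigma)_{j\in J}$ has a bounded density, which is positive and continuous inside the triangle. Given $\eta$, the map from its last two coordinates to $\theta$ is a diffeomorphism with Jacobian $2\sigma^2$. We may therefore take for $g$ half of this density, and for $\rho$ the distribution of $\eta$ weighted by $\sigma^{-2}$. By (1) and Jensen's inequality,
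$$
K^{3/2}\le C\Big(1+\sum_{j\notin J}j^{8/3}\bar p_j\Big)^{3/2}\le C\Big(1+\sum_{j\notin J}j^4\bar p_j\Big).
$$
The right side is integrable and independent of $\sigma$, so $\int K^{3/2}\,\mathrm d\rho<\infty$.

For $i\in J$, let $\Lambda_i$ be the quadratic polynomial equal to $1$ at $i$ and to $0$ on the rest of $J$. The weight at $i$ of $(\theta_0,\eta)$ is a constant minus $(1-\sigma)\sum_{j\notin J}\Lambda_i(j)\bar p_j$. On the integers outside $J$, $\Lambda_i$ is nonzero with constant sign, and $\sigma$ has no atom. So this weight is almost surely nonzero, and $g(\cdot,\eta)$ is continuous at $\theta_0$. The prior is therefore smooth.

Finally, let $q$ be tame and charge each point of $J$. By the gamma representation, $\sum_{j\notin J}(1+j^2)|p_j-q_j|$ is smaller than any given positive number with positive probability. When this sum is small enough, the weights of $(\theta_0,\eta)$ on $J$ are close to those of $q$, hence positive. Then $g(\theta_0,\eta)>0$ and the offspring distribution has full support. Theorem 2 gives $\ell(\theta_0,\eta)>0$ almost surely on $\mathcal S$, and Fubini's theorem gives $|\nu^0_X|>0$. ∎
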